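\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\hM}{\widehat M}
\newcommand{\hT}{\widehat T}
\newcommand{\eps}{\epsilon}
\newcommand{\wick}[1]{{:}#1{:}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
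\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\MMSE}{MMSE}

\title{The Exact Degree--Sample Trade-off\\ in Gaussian Single-Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian single-index model, the label depends on a $d$-dimensional input through one hidden direction. Damian, Pillaud-Vivien, Lee and Bruna identified $d^{k/2}$ as the order of the sample size needed to find this direction efficiently, where $k$ is the generative exponent of the model. They left open how many samples additional computation can save, and their low-degree lower bound covers detection only.

We determine the trade-off between polynomial degree and sample size, including its leading constant, for every model with $k\ge3$. The threshold for degree $D$ is
\[
n_D=\frac{d^{k/2}}{k\lambda_k^2}\Big(\frac eD\Big)^{k/2-1},
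\]
where $\lambda_k$ is the signal strength. It is sharp for detection when $1\ll D\ll d$, and for estimation when $\log d\ll D\ll d$: the degree-$D$ mean squared error is $1-O(1/d)$ below $(1-\eps)n_D$ and $o(1)$ above $(1+\eps)n_D$. We also give an algorithm that recovers the direction from $(1+\eps)n_D$ samples in time $d^{O(1)}\binom{d+D}{D}$. In particular, an arbitrarily small constant multiple of $d^{k/2}$ samples is enough in polynomial time.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Problem Setup}

We study how much data is needed to find a direction planted in a high-dimensional regression problem, as a function of the computation that the learner may spend.

\begin{definition}[Gaussian Single-Index Model]
Let $\sP$ be the law of a pair $(Z,Y)\in\R^2$ with $Z\sim N(0,1)$, and let $w\in S^{d-1}$. A sample from the model is a pair $(x,y)$ with $x=zw+x_\perp$, where $(z,y)\sim\sP$ and $x_\perp$ is an independent standard Gaussian vector in $w^\perp$. We write $\PP_w$ for the law of $n$ independent samples and $\PP$ for the mixture of $\PP_w$ over uniform $w$. Under the null law $\PP_0$, the inputs $x_i\sim N(0,I_d)$ and the labels $y_i\sim\sP_y$ are all independent.
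\end{definition}

The law $\sP$ is fixed and known. It need not have a density, so deterministic links are included. The difficulty of the problem is governed by the following quantities, in which $h_j$ is the normalized Hermite polynomial of degree $j$.

\begin{definition}[Generative Exponent, \cite{DPLB24}]
Let $\zeta_j(y)=\E[h_j(Z)\mid Y=y]$ and $\lambda_j^2=\E[\zeta_j(Y)^2]$. The generative exponent $k$ is the least $j\ge1$ with $\lambda_j\neq0$. We abbreviate $\lambda=\lambda_k$.
\end{definition}

As in \cite{DPLB24}, we measure complexity by the degree in the inputs and allow any dependence on the labels.

\begin{definition}[Degree-$D$ Tests and Estimators]
Let $\cP_D$ be the set of measurable functions of the data that, for each fixed $(y_1,\dots,y_n)$, are polynomials of total degree at most $D$ in $(x_1,\dots,x_n)$. Set
\[
\Adv_D=\sup\big\{\E_\PP f:\ f\in\cP_D\cap L^1(\PP),\ \E_{\PP_0}f^2\le1\big\},\qquad
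\MMSE^{(s)}_D=\inf_F\E_\PP\|F-w^{\otimes s}\|^2,
\]
where $F$ ranges over $s$-tensors with entries in $\cP_D$.
\end{definition}

The zero estimator has error $1$. The main case is $s=2$, since the sign of $w$ need not be identifiable. A statistic $f$ \emph{strongly separates} $\PP$ and $\PP_0$ if its standard deviation under each of them is $o(|\E_\PP f-\E_{\PP_0}f|)$. It \emph{weakly separates} them if the means differ and the same holds with $O(\cdot)$. Weak separation in $\cP_D$ is impossible if $\Adv_D=1+o(1)$, because $(\E_\PP f-\E_{\PP_0}f)^2\le(\Adv_D^2-1)\Var_{\PP_0}f$.

\subsection{Background and Related Work}

For $k\le2$, a number of samples linear in $d$ suffices, and the thresholds of spectral and message passing algorithms are known exactly \cite{MM18,BKM19}. For $k\geq3$, Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB24} showed that a partial trace estimator succeeds once $n\ge Cd^{k/2}$, with $C$ depending on $\sP$. They matched the exponent by statistical query and low-degree lower bounds. The latter states that $\Adv_D=O(1)$ if $n\le d^{k/2}/D^{k/2-1}$ and $D\ll\sqrt d$. They conjectured that this dependence on $D$ is tight, proposed a higher-order partial trace as a candidate estimator, and left its analysis open. They also pointed out that their low-degree bound addresses testing and not estimation.

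The rate $d^{k/2}$ has since been attained, up to logarithms, by neural networks \cite{CWL25}. It has been extended to multi-index models \cite{DLB25} and to spherically symmetric inputs \cite{JKMS25,LM26}. For a uniformly distributed direction, the algorithms in these works use at least a fixed multiple of $d^{k/2}$ samples, and their low-degree bounds are again proved for testing problems. The trade-offs in \cite{JKMS25,LM26} go in the opposite direction from ours: they spend additional samples to lower a polynomial runtime.

More is known for tensor PCA, where the noise is additive and Gaussian. Algorithms that trade time for signal strength appear in \cite{BGL17,WEM19}. Kothari and Xu \cite{KX26} and Li \cite{Li25} showed that the trade-off persists within polynomial time. Buckser and Wein \cite{BW26} obtained strong separation within a constant factor of the detection lower bound of \cite{KWB19}. Kunisky, Moore and Wein \cite{KMW24} and Fu and Sohn \cite{FS26} proved estimation lower bounds with the conjectured dependence on the degree, up to a constant factor and for degrees at most of order $\sqrt d$. See \cite{Mao26,SH26} for $k$XOR. To our knowledge, the leading constant of the degree--signal trade-off has not been established for dense tensor PCA either. Moreover, these results do not apply to our setting, in which the empirical Hermite tensor has dependent, heavy-tailed entries and the learner may use the individual samples.

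Our estimation lower bound follows the approach of Schramm and Wein \cite{SW22} and of Sohn and Wein \cite{SW25}, from whom we take the idea of a dual certificate that may depend on the hidden variables. Orthogonal invariance and the Gram matrix of pairings were used for low-degree bounds in \cite{KMW24}. For the spiked Wigner model, estimation bounds reaching all sublinear degrees were recently proved in \cite{FJSW26}.

\subsection{Summary of Main Results}

Let $k\ge3$, fix $\eps\in(0,1)$, and let
\begin{equation}\label{eq:nD}
n_D:=\frac{d^{k/2}}{k\lambda^2}\Big(\frac eD\Big)^{k/2-1}.
\end{equation}
Our first result shows that degree $D$ is of no use below $n_D$.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
If $1\ll D\ll d$ and $n\le(1-\eps)n_D$, then no degree-$D$ polynomial weakly separates $\PP$ and $\PP_0$, and every degree-$D$ estimator of $ww^\top$ has mean squared error at least $1-O(1/d)$.
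\end{theorem}

The second result shows that both tasks are solved just above $n_D$, under the same criteria of success.

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:upper}]
If $1\ll D\ll d$ and $n\ge(1+\eps)n_D$, then a degree-$D$ polynomial strongly separates $\PP$ and $\PP_0$. If also $D\gg\log d$, a degree-$D$ estimator of $ww^\top$ has mean squared error $O(d/n)+d^{-\omega(1)}=o(1)$.
\end{theorem}

Together they prove the trade-off conjectured in \cite{DPLB24}, identify its constant, and extend it to estimation and to all sublinear degrees. As $D$ increases, $n_D$ sweeps the whole computational-statistical gap, from order $d^{k/2}$ down to order $d$. Our last result turns the upper bound into an algorithm, which also works at constant degree.

\begin{theorem}[Algorithm, informal version of Theorem~\ref{thm:alg}]
For $C\le D\le cd$, the direction $\pm w$ can be recovered from $n=(1+\eps)n_D$ samples in time $d^{O(1)}\binom{d+D}{D}$, with failure probability $O(e^{-cD}+d/n)$ at any fixed accuracy.
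\end{theorem}

\paragraph{Notations} The letters $c,C$ denote positive constants that depend only on $\sP$, $\eps$ and, where it appears, $s$. They may change from line to line. For tensors, $\|\cdot\|$ is the Frobenius norm, $\Sym$ is symmetrization, and $T[A]$ contracts the last indices of $T$ with $A$. We write $[\xi^m]b$ for a coefficient of a power series $b$, $\mu_m$ for the $m$-th moment of $N(0,1)$, and $\psi(x)=(x/e)^{x/2}$ with $\psi(0)=1$.

\paragraph{Hermite Polynomials} The normalized Hermite tensors are the symmetric tensors defined by
\[
e^{x\cdot u-\|u\|^2/2}=\sum_{j\ge0}\langle\bh_j(x),u^{\otimes j}\rangle/\sqrt{j!}.
\]
In dimension one they are the polynomials $h_j$.

\section{The Critical Sample Size}\label{sec:critical}

We first explain where \eqref{eq:nD} comes from. A polynomial must spend degree $k$ on a sample to get any signal from it, so degree $kq$ can combine $q$ samples. The corresponding contribution to $\Adv^2$ is roughly $\binom nq\lambda^{2q}\mu_{kq}d^{-kq/2}$. Stirling's formula turns this into the left side of the identity
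\begin{equation}\label{eq:ident}
\Big(\frac{e\lambda^2n}{q}\Big)^q\,\frac{\psi(kq)}{d^{kq/2}}=\Big(\frac n{n_{kq}}\Big)^q .
\end{equation}
The next lemma shows that Hermite orders above $k$ do not move the threshold, even if their weights grow exponentially. Define
\[
b(\xi)=1+\lambda^2\xi^k+\sum_{j>k}200^j\xi^j,\qquad b_m=[\xi^m]\,b(\xi)^n .
\]

\begin{lemma}[Coefficient Bound]\label{lem:coef}
Let $k\ge2$, $D\le cd$ and $n\le(1-\eps)n_D$. Then for $1\le m\le D$,
\[
\psi(m)\,d^{-m/2}\,b_m\le e^{-\eps m/(2k)}\,(m/D)^{k/2-1}.
\]
\end{lemma}
The proof is in Appendix~\ref{app:critical}.

\begin{example}
The link $Y=Z^2e^{-Z^2}$ has $k=4$ \cite{DPLB24}, so $n_D=ed^2/(4\lambda_4^2D)$. For $k=2$, formula \eqref{eq:nD} gives $d/(2\lambda_2^2)$ at every degree. This is the spectral threshold of \cite{MM18}.
\end{example}

\section{Computational Lower Bounds}\label{sec:lower}

\subsection{From Detection to Estimation}

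Both tasks are controlled by the coefficients $b_m$.

\begin{proposition}[Reduction to a Generating Function]\label{prop:reduction}
Let $s\ge1$ and suppose that $T:=\lfloor(D+s)/2\rfloor<d$. For every $n$,
\[
\Adv_D^2\le\sum_{m=0}^D\frac{\mu_m\,b_m}{d^{m/2}},\qquad
1-\MMSE^{(s)}_D\le\sum_{m=0}^D\frac{\mu_{m+s}\,b_m}{(d-T)^{(m+s)/2}}.
\]
\end{proposition}

The first inequality is the Hermite computation of \cite{DPLB24}. The second needs a different argument, because the norm of an estimator is measured under $\PP$, for which we have no explicit orthogonal basis. By rotation invariance, the inputs matter only through their Gram matrix. This matrix is distributed as $zz^\top+GG^\top$, where $z_i=w\cdot x_i$ and $G$ is an independent Gaussian matrix. We construct a dual certificate for this additive model by repeated Gaussian integration by parts. The first time the recursion reaches a sample $i$, we condition on $z_i$. This avoids the cumulants of $Z$ given $Y$, which can grow factorially. It leaves the weight of order $k$ unchanged and inflates the weight of order $j>k$ to at most $200^j$, which Lemma~\ref{lem:coef} tolerates.

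\subsection{The Low-Degree Threshold}

\begin{theorem}[Low-Degree Lower Bound]\label{thm:lower}
Let $\sP$ have generative exponent $k\ge2$, and fix $\eps\in(0,1)$ and an integer $s\ge1$. There are $c,C>0$ such that, if $1\le D\le cd$ and $n\le(1-\eps)n_D$, then
\[
\Adv_D^2\le1+CD^{1-k/2}\qquad\text{and}\qquad\MMSE_D^{(s)}\ge1-Cd^{-s/2}.
\]
\end{theorem}

Both results are proved in Appendix~\ref{app:lower}. For $s=2$ the order $1/d$ cannot be improved, since the constant estimator $I_d/d$ has error $1-1/d$.

\subsection{Discussion}

\paragraph{Relation to the earlier bound} For $D\ll\sqrt d$, the point at which $\Adv_D$ diverges can be read off from the asymptotic formula for the low-degree likelihood ratio in \cite{DPLB24}. Divergence of $\Adv_D$ does not by itself produce a successful test. The new parts of Theorem~\ref{thm:lower} are the estimation bound and the range of $D$. Sharpness is proved in the next section.

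\paragraph{Degree and runtime} Theorem~\ref{thm:lower} is unconditional, but it is a statement about polynomials. As with any low-degree bound, it is only evidence for hardness against general algorithms, and lattice methods do better on certain noiseless models \cite{SZB21}. The constant in \eqref{eq:nD} is attached to the degree. We make no claim about optimal constants in the exponent of the runtime.

\section{Extrapolated Partial Trace Estimator}\label{sec:upper}

From now on $k\ge3$. For $u\in\R^d$ and even $q\geq2$, define
\begin{gather*}
\phi_i(u)=\lambda^{-2}\zeta_k(y_i)\langle\bh_k(x_i),u^{\otimes k}\rangle,\qquad
U_q(u)=\binom nq^{-1}\sum_{S\subseteq[n],\,|S|=q}\ \prod_{i\in S}\phi_i(u),\\
M_q=\frac1{kq\,\mu_{kq}}\,\E_{u\sim N(0,I_d)}\big[(uu^\top-I_d)\,U_q(u)\big].
\end{gather*}
The matrix $M_q$ is the partial trace \cite{HSSS16} of the symmetric tensor that represents $U_q$. It is the candidate proposed in \cite{DPLB24}; a U-statistic of order two is also used in \cite{DLB25}. It is unbiased for $ww^\top$, but the low-order terms of its Hoeffding decomposition are too noisy for our purposes. For instance, the first of them contributes at least a constant times $q^2/n$ to the variance of $\tr M_q$, and this diverges at large degrees.

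We cancel these terms by combining many orders $q$, in the manner of Richardson extrapolation. Let $\tau\in(0,1/2]$ and an even integer $\Delta\geq2$ be constants, chosen in Appendix~\ref{app:upper}. Put
\[
p=2\lfloor D/(2k)\rfloor,\qquad r=\lfloor\tau p/(2\Delta)\rfloor,\qquad q_l=p-l\Delta\quad(0\le l\le2r),
\]
and define
\begin{equation}\label{eq:Mhat}
\hM=\sum_{l=0}^{2r}\nu_lM_{q_l},\qquad\nu_l=q_l^{\,r}\cdot[\xi^r]\prod_{j\ne l}\frac{\xi-q_j}{q_l-q_j}.
\end{equation}
The entries of $\hM$ lie in $\cP_D$. The weights $\nu_l$ extract the constant term of any Laurent polynomial in $q$ with exponents in $[-r,r]$.

\begin{theorem}[Low-Degree Upper Bound]\label{thm:upper}
Let $\sP$ have generative exponent $k\ge3$ and fix $\eps\in(0,1)$. There are $\tau,\Delta,c,C$ such that the following holds whenever $C\le D\le cd$ and $n\ge(1+\eps)n_D$. For every $w\in S^{d-1}$ we have $\E_{\PP_w}\hM=ww^\top$, $\E_{\PP_0}\hM=0$, and
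\begin{align*}
\E_{\PP_w}\|\hM-ww^\top\|^2&\le C\big(d/n+de^{-cD}\big),\\
\Var_{\PP_w}(\tr\hM)+\Var_{\PP_0}(\tr\hM)+\Var_{\PP_w}(w^\top\hM w)&\le C\big(d/n+e^{-cD}\big).
\end{align*}
\end{theorem}

Since $d/n_D\le C(D/d)^{k/2-1}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} immediately give the following.

\begin{corollary}[Sharp Threshold]
Let $k\ge3$, $D\to\infty$ and $D/d\to0$.
\begin{itemize}
\item \textbf{Detection:} If $n\le(1-\eps)n_D$, no element of $\cP_D$ weakly separates $\PP$ and $\PP_0$. If $n\ge(1+\eps)n_D$, then $\tr\hM$ strongly separates them.
\item \textbf{Estimation:} If $n\le(1-\eps)n_D$, then $\MMSE^{(2)}_D\to1$. If $n\ge(1+\eps)n_D$ and $D/\log d\to\infty$, then $\MMSE_D^{(2)}\to0$.
\end{itemize}
\end{corollary}

\begin{remark}[Logarithmic Degree is Needed for Estimation]
If $1-\eps$ is replaced by a large constant in the proof of Lemma~\ref{lem:coef}, Proposition~\ref{prop:reduction} gives $\MMSE_D^{(2)}\ge1-C^D/d$ for $n=O(n_D)$. So the estimation threshold is not $n_D$ when $D=o(\log d)$.
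\end{remark}

At small degrees, $\hM$ still serves as a warm start. Its squared correlation with $ww^\top$ exceeds the trivial value $1/d$ by a factor of order $e^{cD}$, and a quadratic iteration amplifies this advantage. Write $k=2j+1+\iota$ with $\iota\in\{0,1\}$. For a batch $\mathcal B$ of samples, let $\hT=\frac1{\lambda^2|\mathcal B|}\sum_{i\in\mathcal B}\zeta_k(y_i)\bh_k(x_i)$. For a matrix $A$, we view $\hT[A^{\otimes j}]$ as a $d\times d^\iota$ matrix.

\begin{algo}[Matrix Iteration with Extrapolated Warm Start]\label{alg:main}
The number of rounds $L=O(\log\log d)$ is specified in Appendix~\ref{app:alg}.
\begin{enumerate}
\item Compute $A_0=\hM$, with parameter $\eps/2$, from the first $\lceil(1-\eps/4)n\rceil$ samples.
\item For $l=0,\dots,L-1$, form $\hT_1,\hT_2$ from two fresh batches of size $\lfloor2^{-l-5}\eps n\rfloor$ and set
$A_{l+1}=\hT_1[A_l^{\otimes j}]\,\big(\hT_2[A_l^{\otimes j}]\big)^\top$.
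\item Let $v$ be a top left singular vector of $A_L$. Form $\hT$ from $\lfloor\eps n/16\rfloor$ fresh samples, and return the unit vector $\hat w$ in the direction of $\hT[v^{\otimes(k-1)}]$.
\end{enumerate}
\end{algo}

\begin{theorem}[Guarantee for Algorithm~\ref{alg:main}]\label{thm:alg}
Let $k\ge3$ and fix $\eps\in(0,1)$. There are $c,C>0$ such that, if $C\le D\le cd$ and $n\ge(1+\eps)n_D$, then for every $w\in S^{d-1}$ and $\delta\in(0,1)$,
\[
\PP_w\big[(\hat w\cdot w)^2\ge1-\delta^2\big]\ge1-Ce^{-cD}-\frac{Cd}{n\delta^2}.
\]
Given the values $\zeta_k(y_i)$, the algorithm uses $n\,d^{O(k)}\binom{d+D}D$ arithmetic operations.
\end{theorem}

Taking $D$ to be a large constant, or a large multiple of $d^\beta$, gives two special cases.

\begin{corollary}
Let $k\ge3$.
\begin{itemize}
\item For all constants $\gamma,\gamma'>0$, a polynomial-time algorithm achieves $(\hat w\cdot w)^2=1-o(1)$ from $\gamma d^{k/2}$ samples, with probability at least $1-\gamma'$ for large $d$.
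\item For $\beta\in(0,1)$, the same accuracy is achieved with probability $1-o(1)$ from $d^{k/2-\beta(k/2-1)}$ samples in time $\exp(O(d^\beta\log d))$.
\end{itemize}
\end{corollary}

\paragraph{Other label transformations} The proofs use only that $\zeta_k\in L^4$ and $\E[\zeta_k(Y)h_k(Z)]=\E[\zeta_k(Y)^2]=\lambda^2$. They therefore apply, after rescaling, to any $\mathcal T\in L^4(\sP_y)$ with $\E[\mathcal T(Y)h_k(Z)]\ne0$. In that case $\lambda^2$ is replaced by $\E[\mathcal T(Y)h_k(Z)]^2/\E[\mathcal T(Y)^2]$.

\section{Conclusions}

The two numbers $k$ and $\lambda_k$ determine the sample complexity of degree-$D$ polynomials up to a factor $1+o(1)$ across the computational-statistical gap. For $\log d\ll D\ll d$, detection and estimation have the same threshold, and the estimation error drops there from trivial to vanishing.

Several questions remain. At constant degree our failure probability is a small constant, whereas the algorithm of \cite{DPLB24}, with its larger sample size, fails with probability $O(e^{-d^c})$. We have not analyzed the spectrum of a single matrix $M_q$, the width of the critical window, or degrees beyond $cd$. It would also be natural to look for the exact trade-off in multi-index models, where the generative leap \cite{DLB25} takes the place of $k$.

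\appendix

\section{Hermite Tensors and Other Standard Facts}

For a standard Gaussian vector $x$,
\[
\E[\langle\bh_j(x),A\rangle\langle\bh_l(x),A'\rangle]=\mathbf 1_{j=l}\langle\Sym A,\Sym A'\rangle.
\]
If $x=zw+x_\perp$ and $u=\alpha w+u_\perp$, the generating function factorizes and gives
\begin{equation}\label{eq:split}
\langle\bh_j(x),u^{\otimes j}\rangle=\sum_{a=0}^j\binom ja^{1/2}\alpha^ah_a(z)\,\langle\bh_{j-a}(x_\perp),u_\perp^{\otimes(j-a)}\rangle ,
\end{equation}
where the last Hermite tensor is that of $w^\perp$. In particular $\E_{\PP_w}[\bh_j(x)\mid y]=\zeta_j(y)w^{\otimes j}$.

A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^4}\le3^{j/2}\|f\|_{L^2}$ (hypercontractivity, \cite[Chapter 5]{Jan97}). By Jensen's inequality, $\lambda_j\le1$ and $\|\zeta_j\|_{L^4}\le3^{j/2}$.

Stirling's formula and the identity $(\log\psi)'(x)=\frac12\log x$ give
\begin{equation}\label{eq:stirling}
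\psi(m)\le\mu_m\le\sqrt2\,\psi(m)\quad(m\text{ even}),\qquad\psi(x+a)\le\psi(x)(x+a)^{a/2}\quad(x,a\ge0).
\end{equation}

We also need two facts from invariant theory.

\begin{fact}[\cite{Wey39}]\label{fact:fft}
A polynomial $f$ in a real matrix $X$ with $f(XO)=f(X)$ for all orthogonal $O$ is a polynomial of degree at most $\deg(f)/2$ in the entries of $XX^\top$.
\end{fact}

\begin{fact}[\cite{ZJ10}]\label{fact:gram}
For a pairing $\pi$ of $\{1,\dots,2t\}$, let $\delta_\pi\in(\R^{d'})^{\otimes2t}$ have entry $1$ where all paired indices agree, and $0$ elsewhere. The eigenvalues of the Gram matrix $(\langle\delta_\pi,\delta_{\pi'}\rangle)_{\pi,\pi'}$ are the products $\prod_{(i,j)}(d'+2j-i-1)$ over the boxes $(i,j)$ of a Young diagram with $t$ boxes. In particular, they are at least $(d'+1-t)^t$ if $t\le d'$.
\end{fact}

\section{Proofs of Section~\ref{sec:critical}}\label{app:critical}

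\begin{proof}[Proof of Lemma~\ref{lem:coef}]
We have $b_m=0$ for $0<m<k$, so let $m\ge k$. Put
\[
\bar n=(1-\eps)\lambda^2n_D=\frac{(1-\eps)D}{ek}\Big(\frac{ed}D\Big)^{k/2},\qquad\xi=\Big(\frac m{k\bar n}\Big)^{1/k}.
\]
Then $\xi\le C\sqrt{D/d}$, so $b(\xi)\le\exp((1+\eps/2)\lambda^2\xi^k)$ if $c$ is small. The coefficients of $b$ are nonnegative, so $b_m\le\xi^{-m}b(\xi)^n\le\xi^{-m}e^{(1+\eps/2)m/k}$. Therefore
\[
\psi(m)d^{-m/2}b_m\le\Big[\Big(\frac m{ed}\Big)^{k/2}\frac{k\bar n}m\,e^{1+\eps/2}\Big]^{m/k}
=\Big[(1-\eps)e^{\eps/2}\Big(\frac mD\Big)^{k/2-1}\Big]^{m/k}.
\]
The claim follows from $1-\eps\le e^{-\eps}$ and $k\le m\le D$.
\end{proof}

\section{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We first represent invariant polynomials by linear functionals and bound their norm from below. We then construct the certificate and deduce Proposition~\ref{prop:reduction} and Theorem~\ref{thm:lower}.

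\subsection{Invariant Polynomials}

Let $I=\{0,1,\dots,n\}$. The index $0$ will label a fresh test input. We use formal variables $u=(u_i)_{i\in I}$ and $\Sigma=(\Sigma_{ab})_{a,b\in I}$, with $\Sigma_{ab}=\Sigma_{ba}$. All series below are formal, and expectations are taken coefficient by coefficient. We write $|q|$ for the series whose coefficients are the absolute values of those of $q$, and $\preceq$ for coefficientwise inequality.

Let $\cE:\R[[u]]\to\R[[\Sigma]]$ be the formal expectation over $u\sim N(0,\Sigma)$. It sends $u_{i_1}\cdots u_{i_m}$ to the sum of $\prod_{\{a,b\}\in\pi}\Sigma_{i_ai_b}$ over all pairings $\pi$ of $\{1,\dots,m\}$. It preserves $\preceq$ and satisfies
\begin{equation}\label{eq:ibp}
\cE[u_aq]=\sum_{b\in I}\Sigma_{ab}\,\cE[\partial_bq].
\end{equation}
Set $\omega_z(\xi)=e^{z\xi-\xi^2/2}=\sum_jh_j(z)\xi^j/\sqrt{j!}$. For $v\in\R^I$, and for a matrix $X$ with rows indexed by $I$, define
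\[
N_v=\cE\Big[\prod_{i\in I}\omega_{v_i}(u_i)\Big],\qquad\Psi(X)=\prod_{v\text{ column of }X}N_v .
\]
Let $f\mapsto\wick f$ be Wick ordering, the linear map that replaces each power $x^j$ of each real coordinate in a monomial by $\sqrt{j!}\,h_j(x)$. Then $\prod_i\omega_{v_i}(u_i)=\wick{e^{u\cdot v}}$, so $N_v=\wick{\exp(v^\top\Sigma v/2)}$. Distinct columns involve distinct variables, and therefore
\begin{equation}\label{eq:Psi}
\Psi(X)=\sum_{t\ge0}\frac1{2^tt!}\,\wick{\langle\Sigma^{\otimes t},(XX^\top)^{\otimes t}\rangle}.
\end{equation}
In particular, $\E\Psi(G)=1$ for a standard Gaussian matrix $G$.

We say that a linear functional on $\R[[\Sigma]]$ has \emph{order $T$} if it depends only on the coefficients of degree at most $T$.

\begin{lemma}[Representation]\label{lem:rep}
Let $f$ be a polynomial of degree at most $2T+1$ on $\R^{I\times d}$ with $f(XO)=f(X)$ for all orthogonal $O$. Then $f(X)=\Lambda(\Psi(X))$ for some $\Lambda$ of order $T$.
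\end{lemma}
\begin{proof}
Wick ordering is the operator $\exp(-\frac12\nabla^2)$. It is invertible, preserves degree and commutes with orthogonal maps. By Fact~\ref{fact:fft}, $f$ is thus a linear combination of Wick-ordered monomials of degree at most $T$ in the entries of $XX^\top$. By \eqref{eq:Psi}, each of these is a nonzero multiple of a coefficient of $\Psi(X)$ of the same degree.
\end{proof}

\begin{lemma}[Norm Bound]\label{lem:norm}
Let $G\in\R^{I\times(d-1)}$ be standard Gaussian and let $\Lambda$ have order $T<d$. Suppose $|\cK|\preceq\cE[q]$, where $q=\sum_\alpha q_\alpha u^\alpha$ has nonnegative coefficients. Then
\[
\Lambda(\cK)^2\le\E\big[\Lambda(\Psi(G))^2\big]\cdot\sum_{t=0}^T\frac{\mu_{2t}}{(d-T)^t}\sum_{|\alpha|=2t}\alpha!\,q_\alpha^2 .
\]
\end{lemma}
\begin{proof}
Let $B_t$ be the $2t$-tensor obtained by applying $\Lambda$ to each entry of $\Sigma^{\otimes t}$. Let $\pi_0$ be the pairing $\{1,2\},\{3,4\},\dots$. Viewing $G$ as a vector in $\R^I\otimes\R^{d-1}$, we get from \eqref{eq:Psi} that
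\[
\Lambda(\Psi(G))=\sum_{t\le T}\frac{\sqrt{(2t)!}}{2^tt!}\,\langle\bh_{2t}(G),B_t\otimes\delta_{\pi_0}\rangle .
\]
The tensor $B_t$ is fixed by every permutation of its axes that preserves $\pi_0$. Hence $\Sym(B_t\otimes\delta_{\pi_0})=\mu_{2t}^{-1}\sum_\pi B_{t,\pi}\otimes\delta_\pi$, where the sum runs over the $\mu_{2t}$ pairings and each $B_{t,\pi}$ is $B_t$ with its axes permuted. Apply Fact~\ref{fact:gram} with $d'=d-1$, separately for each index in $I^{2t}$. This gives
\[
\|\Sym(B_t\otimes\delta_{\pi_0})\|^2\ge\mu_{2t}^{-1}(d-T)^t\|B_t\|^2 .
\]
Since $(2t)!=2^tt!\,\mu_{2t}$, orthogonality of the Hermite tensors yields
\begin{equation}\label{eq:normlow}
\E\big[\Lambda(\Psi(G))^2\big]\ge\sum_{t\le T}\frac{(d-T)^t}{2^tt!}\|B_t\|^2 .
\end{equation}
Write the degree-$2t$ part of $q$ as $\langle Q_t,u^{\otimes2t}\rangle$ with $Q_t$ symmetric, so that $(2t)!\,\|Q_t\|^2=\sum_{|\alpha|=2t}\alpha!\,q_\alpha^2$. The degree-$t$ part of $\cE[q]$ is $\mu_{2t}\langle Q_t,\Sigma^{\otimes t}\rangle$. Bounding $\Lambda(\cK)$ monomial by monomial,
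\[
|\Lambda(\cK)|\le\sum_{t\le T}\mu_{2t}\langle Q_t,|B_t|\rangle\le\sum_{t\le T}\mu_{2t}\|Q_t\|\,\|B_t\| .
\]
The lemma follows from Cauchy--Schwarz and \eqref{eq:normlow}.
\end{proof}

\subsection{The Certificate}

Fix the labels $y_1,\dots,y_n$. Let $z\in\R^I$ have independent coordinates, with $z_0\sim N(0,1)$ and with $z_i$ distributed as $Z$ given $Y=y_i$ for $i\geq1$. For almost all labels, these laws have finite moments of all orders. Define the univariate series $\ell_i=\E[\omega_{z_i}]$. Then $\ell_0=1$, and $\ell_i(\xi)=\sum_j\zeta_j(y_i)\xi^j/\sqrt{j!}$ for $i\ge1$. Define also
\[
\bar\omega_i(\xi)=e^{|z_i|\xi+\xi^2/2},\qquad\bar\ell_i(\xi)=1+\int_0^\xi|\ell_i'|\,\bar\omega_i^2 .
\]

\begin{lemma}[Certificate]\label{lem:cert}
There is a series $\cK_z\in\R[[\Sigma]]$, with coefficients polynomial in $z$, such that
\[
\E_z[\cK_zN_z]=\E_z[h_s(z_0)N_z]\qquad\text{and}\qquad|\cK_z|\preceq\cE\Big[\frac{u_0^s}{\sqrt{s!}}\prod_{i=1}^n\bar\ell_i(u_i)\Big].
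\]
\end{lemma}
\begin{proof}
For $S\subseteq I$, thought of as the set of revealed coordinates of $z$, let
\[
\Omega_S=\prod_{i\in S}\omega_{z_i}(u_i)\prod_{i\notin S}\ell_i(u_i),\qquad
\bar\Omega_S=\prod_{i\in S}\bar\omega_i(u_i)\prod_{i\notin S}\bar\ell_i(u_i).
\]
For $b\in I$, define two series in $u_b$ by
\[
(\chi_{S,b},\bar\chi_{S,b})=
\begin{cases}
(z_b-u_b,\ |z_b|+u_b)&\text{if }b\in S,\\
(\ell_b'/\omega_{z_b},\ |\ell_b'|\,\bar\omega_b)&\text{if }b\notin S.
\end{cases}
\]
For every value of $z$ we then have
\begin{equation}\label{eq:deriv}
\partial_b\Omega_S=\chi_{S,b}\,\Omega_{S\cup\{b\}},\qquad
\partial_b\bar\Omega_S=\bar\chi_{S,b}\,\bar\Omega_{S\cup\{b\}},\qquad
|\chi_{S,b}|\preceq\bar\chi_{S,b},
\end{equation}
where the last relation uses $|1/\omega_{z_b}|\preceq\bar\omega_b$.

We define linear maps $\cK_S:\R[[u]]\to\R[[\Sigma]]$ monomial by monomial. Set $\cK_S[1]=1$. Write any other monomial as $u_aq$, where $a$ is the smallest index present, and set
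\begin{equation}\label{eq:rec}
\cK_S[u_aq]=\sum_{b\in I}\Sigma_{ab}\Big(\cK_S[\partial_bq]+\cK_{S\cup\{b\}}[\chi_{S,b}\,q]\Big).
\end{equation}
This expresses the part of degree $t$ in $\Sigma$ through parts of degree $t-1$. By induction on $t$, the degree-$t$ part vanishes on monomials of degree above $2t$, and its coefficients are polynomial in $z$. So the maps are well defined on power series. We claim that for all $S$, and all series $q$ whose coefficients are polynomial in $z_S$,
\begin{equation}\label{eq:claims}
\E\big[\cK_S[q]\,N_z\mid z_S\big]=\cE[q\,\Omega_S],\qquad|\cK_S[q]|\preceq\cE[\,|q|\,\bar\Omega_S].
\end{equation}
We prove both statements by induction on the degree in $\Sigma$. At each degree it suffices to treat monomials. For the monomial $1$, the first statement follows from the independence of the $z_i$. The second holds because $\bar\Omega_S$ has nonnegative coefficients and constant term $1$.

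For a monomial $u_aq$, all the expressions vanish in degree $0$. Assume \eqref{eq:claims} up to degree $t-1$. In the last term of \eqref{eq:rec}, condition first on $z_{S\cup\{b\}}$. Then, up to degree $t$,
\begin{align*}
\E\big[\cK_S[u_aq]N_z\mid z_S\big]
&=\sum_b\Sigma_{ab}\Big(\cE[(\partial_bq)\Omega_S]+\E\big[\cE[q\,\chi_{S,b}\,\Omega_{S\cup\{b\}}]\mid z_S\big]\Big)\\
&=\sum_b\Sigma_{ab}\,\cE[\partial_b(q\,\Omega_S)]=\cE[u_aq\,\Omega_S],
\end{align*}
by \eqref{eq:deriv} and \eqref{eq:ibp}. In the same way, up to degree $t$,
\[
|\cK_S[u_aq]|\preceq\sum_b\Sigma_{ab}\,\cE\big[(\partial_bq)\bar\Omega_S+q\,\bar\chi_{S,b}\,\bar\Omega_{S\cup\{b\}}\big]=\cE[u_aq\,\bar\Omega_S].
\]
This proves \eqref{eq:claims}. Now take $\cK_z=\cK_\emptyset[u_0^s/\sqrt{s!}]$. The lemma follows because $\E[h_s(z_0)\omega_{z_0}(u_0)]=u_0^s/\sqrt{s!}$ and $\ell_0=\bar\ell_0=1$.
\end{proof}

\begin{lemma}[Size of the Certificate]\label{lem:size}
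For $i\geq1$, write $\bar\ell_i(\xi)=\sum_j\bar\zeta_j(z_i,y_i)\xi^j/\sqrt{j!}$. Then $\sum_j\E_\sP[\bar\zeta_j^2]\,\xi^j\preceq b(\xi)$.
\end{lemma}
\begin{proof}
Let $g\sim N(0,1)$ be independent of $(Z,Y)$. Then $\bar\omega_i(\xi)^2=\E_ge^{\xi(2|z_i|+\sqrt2g)}$. Hence $\bar\zeta_0=1$ and, for $j\ge1$,
\[
\frac{\bar\zeta_j(Z,Y)}{\sqrt{j!}}=\sum_{a=k}^j\frac aj\,\frac{|\zeta_a(Y)|}{\sqrt{a!}}\,\frac{\E_g(2|Z|+\sqrt2g)^{j-a}}{(j-a)!}.
\]
Thus $\bar\zeta_j=0$ for $0<j<k$, and $\bar\zeta_k=|\zeta_k|$. For $m\ge1$ we have $\|g\|_{L^{4m}}\le2\sqrt m$, so
\[
\big\|\E_g(2|Z|+\sqrt2g)^m\big\|_{L^4}\le(7\sqrt m)^m\le12^m\sqrt{m!}.
\]
By H\"older's inequality and $\|\zeta_a\|_{L^4}\le2^a$, we get $\|\bar\zeta_j\|_{L^2}\le\sum_a\binom ja^{1/2}2^a12^{j-a}\le14^j$. Finally, $14^2\le200$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:reduction}}

\emph{Detection.} Expand $f\in\cP_D$ as $\sum_{|\alpha|\le D}\langle f_\alpha(y),\bigotimes_i\bh_{\alpha_i}(x_i)\rangle$, with $f_\alpha$ symmetric in each block of indices. Then
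\[
\E_{\PP_0}f^2=\sum_\alpha\E\|f_\alpha(y)\|^2,\qquad
\E_\PP f=\sum_\alpha\E_y\Big[\prod_i\zeta_{\alpha_i}(y_i)\,\langle f_\alpha(y),\E w^{\otimes|\alpha|}\rangle\Big].
\]
For independent uniform $w,w'$ we have $\|\E w^{\otimes m}\|^2=\E(w\cdot w')^m\le\mu_md^{-m/2}$. Also $\sum_{|\alpha|=m}\prod_i\lambda_{\alpha_i}^2\le b_m$. Cauchy--Schwarz gives the first inequality.

\emph{Estimation.} Let $F$ have entries in $\cP_D$, with $\E_\PP\|F\|^2<\infty$. Draw an independent $x_0\sim N(0,I_d)$. Let $X$ be the matrix with rows $x_0,\dots,x_n$, and let $z=Xw$. The function $f=\langle F,\bh_s(x_0)\rangle$ has degree at most $D+s\le 2T+1$ in $X$, and
\[
\E f^2\le\E\|F\|^2,\qquad\E[f\,h_s(z_0)]=\E\langle F,w^{\otimes s}\rangle .
\]
Condition on the labels. The pair $(X,z)$ has the law of $([z,G]O,z)$, where $z$ is as in the previous subsection, $G\in\R^{I\times(d-1)}$ is standard Gaussian, $O$ is a Haar orthogonal matrix, and the three are independent.

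By Lemma~\ref{lem:rep}, the average $\bar f(X)=\E_Of(XO)$ equals $\Lambda(\Psi(X))$ for a functional $\Lambda$ of order $T$ that depends on the labels. The functional $\Lambda_z(\cdot)=\Lambda(N_z\,\cdot)$ also has order $T$, and $\bar f([z,G])=\Lambda_z(\Psi(G))$. By Jensen's inequality,
\[
\E_{z,G}\big[\Lambda_z(\Psi(G))^2\big]\le\E[f^2\mid y].
\]
Since $\E\Psi(G)=1$, Lemma~\ref{lem:cert} gives
\[
\E[f\,h_s(z_0)\mid y]=\Lambda\big(\E_z[h_s(z_0)N_z]\big)=\Lambda\big(\E_z[\cK_zN_z]\big)=\E_z[\Lambda_z(\cK_z)].
\]
For each $z$, Lemmas~\ref{lem:norm} and~\ref{lem:cert} show that $\Lambda_z(\cK_z)^2\le\E_G[\Lambda_z(\Psi(G))^2]\cdot H(z,y)$, where
\[
H(z,y)=\sum_{m=0}^D\frac{\mu_{m+s}}{(d-T)^{(m+s)/2}}\sum_{j_1+\dots+j_n=m}\ \prod_{i=1}^n\bar\zeta_{j_i}(z_i,y_i)^2 .
\]
Cauchy--Schwarz, first in $z$ and then in $y$, gives $(\E\langle F,w^{\otimes s}\rangle)^2\le\E\|F\|^2\cdot\E H$. Consequently
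\[
\E\|F-w^{\otimes s}\|^2\ge1-2\sqrt{\E\|F\|^2\,\E H}+\E\|F\|^2\ge1-\E H .
\]
The pairs $(z_i,y_i)$, $i\geq1$, are independent with law $\sP$. By Lemma~\ref{lem:size}, the inner sum in $H$ has expectation at most $b_m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By Proposition~\ref{prop:reduction}, Lemma~\ref{lem:coef} and \eqref{eq:stirling},
\[
\Adv_D^2\le1+\sqrt2\sum_{m\ge1}e^{-\eps m/(2k)}(m/D)^{k/2-1}\le1+CD^{1-k/2}.
\]
For estimation, \eqref{eq:stirling} gives $\mu_{m+s}\le\sqrt2\,\psi(m)(m+s)^{s/2}$. Since $T\le(1+s)cd$, we have $d/(d-T)\le e^{\eps/(2k)}$ for small $c$. Therefore
\[
1-\MMSE_D^{(s)}\le Cd^{-s/2}\sum_{m\ge0}(m+s)^{s/2}e^{-\eps m/(4k)}\le Cd^{-s/2}.
\]
This completes the proof. \qed

\section{Proofs of Section~\ref{sec:upper}}\label{app:upper}

We begin with Theorem~\ref{thm:upper}. Since $n_{kp}/n_D\to1$ as $D\to\infty$, we may halve $\eps$ and assume that $D=kp$. Choose $\tau\in(0,1/2]$ with $(1-\tau)^{1-k/2}\le\sqrt{1+\eps}$. The nodes $q_l$ are even integers in $[(1-\tau)p,p]$, so
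\begin{equation}\label{eq:slack}
n_{kq_l}/n\le(1+\eps)^{-1/2}\qquad(0\le l\le2r).
\end{equation}
Put $K=(8e/\tau)^2$. Below we choose constants $C_1,\eta,\kappa$ that do not depend on $\Delta$. We then choose $\Delta$, and finally the range $C\le D\le cd$. In particular we may assume that $r\ge1$, so that $\tau p/2\le2r\Delta\le\tau p$.

\subsection{The Extrapolation Weights}

\begin{lemma}\label{lem:weights}
We have $\sum_l\nu_lq_l^j=\mathbf 1_{j=0}$ for all integers $j$ with $|j|\le r$, and $\sum_l|\nu_l|\le K^r$.
\end{lemma}
\begin{proof}
Lagrange interpolation at $2r+1$ nodes reproduces the polynomial $\xi^{r+j}$. Taking the coefficient of $\xi^r$ gives the first claim. For the second,
\[
\sum_l|\nu_l|\le\sum_{l=0}^{2r}\frac{p^r\binom{2r}rp^r}{\Delta^{2r}\,l!\,(2r-l)!}\le\frac{(4p/\Delta)^{2r}}{(2r)!}\le\Big(\frac{4ep}{2r\Delta}\Big)^{2r}\le K^r.\qedhere
\]
\end{proof}

\subsection{The Variance Formula}

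Fix $w$ and work under $\PP_w$. Let $u=\alpha w+u_\perp$ and $v=\beta w+v_\perp$ be independent standard Gaussian vectors, and let $\rho=u_\perp\cdot v_\perp$. The variables $\alpha,\beta,\rho$ are independent. For $2m\le D+2$,
\begin{equation}\label{eq:rho}
\E\rho^{2m}=\mu_{2m}\prod_{b=0}^{m-1}(d-1+2b)\le\mu_{2m}(d+D)^m .
\end{equation}
By \eqref{eq:split}, the mean of $\phi_i(u)$ over the data is $\alpha^k$, so the mean of $U_q(u)$ is $\alpha^{kq}$. Since $\E_u[(uu^\top-I_d)\alpha^{kq}]=kq\,\mu_{kq}\,ww^\top$ and $\sum_l\nu_l=1$, we get $\E\hM=ww^\top$. Under $\PP_0$ each $\phi_i(u)$ is centered, and so is $\hM$.

Again by \eqref{eq:split},
\[
\Gamma:=\Cov(\phi_1(u),\phi_1(v))=\lambda^{-4}\sum_{a=0}^k\binom ka\E[\zeta_k(Y)^2h_a(Z)^2]\,(\alpha\beta)^a\rho^{k-a}-(\alpha\beta)^k .
\]
All coefficients of this polynomial are nonnegative, since that of $(\alpha\beta)^k$ is $\lambda^{-4}\Var(\zeta_k(Y)h_k(Z))$. Choose $B\ge1$ with $\E[\zeta_k(Y)^2h_a(Z)^2]\le\lambda^2B^a$ for $0\le a\le k$. Then
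\[
\Gamma^i=\sum_{t=0}^{ki}g_{i,t}\,\rho^t(\alpha\beta)^{ki-t},\qquad0\le g_{i,t}\le\lambda^{-2i}\binom{ki}tB^{ki-t}.
\]
Expanding each $\phi_i(u)$ around its mean gives the Hoeffding decomposition of $U_q$, and hence
\begin{equation}\label{eq:hoeffding}
\Cov(U_q(u),U_{q'}(v))=\sum_{i\ge1}\binom ni^{-1}\binom qi\binom{q'}i\sum_{t=0}^{ki}g_{i,t}\,\rho^t\alpha^{kq-t}\beta^{kq'-t}.
\end{equation}

Let $\Pi=I_d-ww^\top$ and $P_j(q)=\prod_{b=1}^j(kq-2b+1)$. For even $q$ with $kq\ge2j$, we have $P_j(q)=\mu_{kq}/\mu_{kq-2j}$. To each of four statistics we attach an integer $a$, a parity of $t$, and rational functions $R_{i,t}$:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|c|c|c}
\text{statistic }\widehat S&a&t&R_{i,t}(q)\\\hline
\tr\hM&0&2j&\binom qi\big/P_j(q)\\
w^\top\hM w&0&2j&\binom qi\big(1-\frac t{kq}\big)\big/P_j(q)\\
\Pi\hM w&1&2j+1&\binom qi\big/\big(kq\,P_j(q)\big)\\
\Pi\hM\Pi&2&2j&\binom qi\big/\big(kq\,P_j(q)\big)
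\end{array}
\]

\begin{lemma}\label{lem:variance}
In each of the four cases,
\[
\E\|\widehat S-\E\widehat S\|^2\le V:=\sum_{i=1}^p\sum_tW_{i,t}A_{i,t}^2,
\]
where $t$ ranges over the integers in $[0,ki]$ of the given parity, and
\[
W_{i,t}=\binom ni^{-1}g_{i,t}\,\E\rho^{t+a},\qquad A_{i,t}=\sum_l\nu_lR_{i,t}(q_l).
\]
\end{lemma}
\begin{proof}
A homogeneous polynomial $f$ of degree $m$ in a standard Gaussian vector $u\in\R^{d'}$ satisfies $\E[\|u\|^2f]=(d'+m)\E f$. Thus $\tr M_q=\E_uU_q(u)/\mu_{kq}$, and the first case follows by integrating \eqref{eq:hoeffding} over $u$ and $v$. In the other three cases, we integrate \eqref{eq:hoeffding} against
\[
(\alpha^2-1)(\beta^2-1),\qquad\alpha\beta\rho,\qquad\rho^2-\|u_\perp\|^2-\|v_\perp\|^2+d-1,
\]
respectively. The integrals over $\alpha$ are $(kq-t)\mu_{kq-t}$, $\mu_{kq-t+1}$ and $\mu_{kq-t}$, and likewise for $\beta$. After multiplication by $\binom qi/(kq\,\mu_{kq})$, they give the stated $R_{i,t}$. The integrals over $u_\perp,v_\perp$ are $\E\rho^t$, $\E\rho^{t+1}$ and $\E\rho^{t+2}-(d-1+2t)\E\rho^t\le\E\rho^{t+2}$. They vanish for $t$ of the other parity. A node $q_l<i$ contributes nothing to \eqref{eq:hoeffding}. It also has $R_{i,t}(q_l)=0$, since $P_j(q_l)$ is a product of odd integers.
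\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We show that in all four cases
\begin{equation}\label{eq:goal}
V\le Cd/n+Cd^{a/2}e^{-cp}.
\end{equation}
This gives all the bounds under $\PP_w$, because
\[
\|\hM-ww^\top\|^2=(w^\top\hM w-1)^2+2\|\Pi\hM w\|^2+\|\Pi\hM\Pi\|^2 .
\]

\paragraph{Preliminary bounds} Put $m=(t+a)/2$, so that $m\le(k/2+1)i$. The function $R_{i,t}$ grows at most like $|q|^{i-m}$ at infinity, and its poles lie in $|q|\le i$. For complex $q$ with $|q|\ge2i$, each of the $m$ linear factors in its denominator has modulus at least $|q|$. Hence $|R_{i,t}(q)|\le2(2e|q|/i)^i|q|^{-m}$. By \eqref{eq:rho} and $\binom ni\ge(n/i)^i$, we also have $W_{i,t}\le C^i(i/n)^i(id)^m$. Therefore
\begin{equation}\label{eq:WR}
W_{i,t}|R_{i,t}(q)|^2\le C^i\Big(\frac{|q|^2}{in}\Big)^i\Big(\frac{id}{|q|^2}\Big)^m\qquad(|q|\ge2i).
\end{equation}
For $i\le p/4$, let $R^*_{i,t}$ be the maximum of $|R_{i,t}|$ on the annulus $\max\{2i,p/(8K)\}\le|q|\le p$. We have $n\ge C^{-1}p(d/p)^{k/2}$ and $(id/p^2)^m\le d^{a/2}\big(1+(id/p^2)^{ki/2}\big)$. Since $k\ge3$, \eqref{eq:WR} gives a constant $C_1$ such that
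\[
\sum_tW_{i,t}(R^*_{i,t})^2\le d^{a/2}\Big[\Big(C_1\frac pi\Big(\frac pd\Big)^{k/2}\Big)^i+\Big(C_1\sqrt{i/p}\Big)^i\Big].
\]
Choose $\eta\in(0,1/4]$ with $C_1\sqrt\eta\le1/(2K^2)$, and put $\kappa=\frac\eta2\log(1+\eps)$. Choose $\Delta$ so large that
\[
r\le\eta p,\qquad2r\le p/(8K),\qquad K^{2r}\le e^{\kappa p/2}.
\]
Then take $D/d$ so small that $C_1p(p/d)^{k/2}\le r/(2K^2)$. With these choices,
\begin{equation}\label{eq:small}
\sum_tW_{i,t}(R^*_{i,t})^2\le d^{a/2}(2K^2)^{-i}\big[(r/i)^i+1\big]\qquad(1\le i\le\eta p).
\end{equation}
We now split the sum defining $V$ into three ranges of $i$.

\paragraph{Low orders: $i\le r$} Here we use the cancellation. Expand $R_{i,t}(q)=\sum_{j\le i-m}\gamma_jq^j$ in the region $|q|>i$. Cauchy's estimate on the circle $|q|=p/(8K)$, together with $q_l\ge p/2$, gives $|\gamma_{-j}|\,q_l^{-j}\le(4K)^{-j}R^*_{i,t}$ for $j>0$. Since $i-m\le r$, Lemma~\ref{lem:weights} gives
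\[
|A_{i,t}-\gamma_0|\le K^r\sum_{j>r}(4K)^{-j}R^*_{i,t}\le4^{-r}R^*_{i,t}.
\]
If $m>i$, then $\gamma_0=0$. If $m\le i$, Cauchy's estimate on $|q|=2i$ and \eqref{eq:WR} give $W_{i,t}\gamma_0^2\le(Cd/n)^i$, because $d\ge4i$. The ratio $d/n\le C(D/d)^{k/2-1}$ is small, and $(r/i)^i\le e^{r/e}\le2^r$. By \eqref{eq:small}, this range contributes at most
\[
2\sum_{i\geq1}(ki+1)(Cd/n)^i+Cd^{a/2}16^{-r}2^r\le Cd/n+Cd^{a/2}8^{-r}.
\]

\paragraph{Intermediate orders: $r<i\le\eta p$} All nodes lie in the annulus, so $|A_{i,t}|\le K^rR^*_{i,t}$. By \eqref{eq:small}, this range contributes at most
\[
2d^{a/2}K^{2r}\sum_{i>r}(2K^2)^{-i}\le2d^{a/2}2^{-r}.
\]

\paragraph{High orders: $\eta p<i\le p$} This range determines the constant in $n_D$. We write $\lessapprox$ for an inequality that holds up to a factor $p^C\exp(Cp\sqrt{D/d})$. Fix a node $q\ge i$; the other nodes contribute zero. By \eqref{eq:stirling} and \eqref{eq:rho},
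\[
R_{i,t}(q)^2\lessapprox\binom qi^2\frac{\psi(k(q-i))^2}{\psi(kq)^2}\,D^{ki-t},\qquad
\E\rho^{t+a}\lessapprox d^{a/2}\Big(\frac{kid}e\Big)^{t/2}.
\]
Also $\binom ni^{-1}\le i!/(n-p)^i\lessapprox(i/(en))^i$, because $p/n\le C(D/d)^{k/2}$. Since $ki\ge\eta D$,
\[
\sum_{t=0}^{ki}\binom{ki}t(BD)^{ki-t}\Big(\frac{kid}e\Big)^{t/2}=\Big(\sqrt{kid/e}+BD\Big)^{ki}\lessapprox\psi(ki)\,d^{ki/2}.
\]
Multiplying these bounds and using \eqref{eq:ident}, we obtain
\[
\sum_tW_{i,t}R_{i,t}(q)^2\lessapprox d^{a/2}\Big(\frac{n_{ki}}n\Big)^i\Big[\binom qi\frac{\psi(ki)\,\psi(k(q-i))}{\psi(kq)}\Big]^2 .
\]
Let $x=i/q$. The bracket equals $\binom qi\big(x^i(1-x)^{q-i}\big)^{k/2}$. Since $\binom qix^i(1-x)^{q-i}\le1$, its square is at most $x^{(k-2)i}$. On the other hand, $n_{ki}=x^{1-k/2}n_{kq}$. By \eqref{eq:slack},
\[
\sum_tW_{i,t}R_{i,t}(q)^2\lessapprox d^{a/2}(n_{kq}/n)^i\le d^{a/2}e^{-\kappa p}.
\]
Now $A_{i,t}^2\le K^{2r}\sum_lR_{i,t}(q_l)^2$ and $K^{2r}\le e^{\kappa p/2}$. Summing over $i$ and $l$, this range contributes $\lessapprox d^{a/2}e^{-\kappa p/2}$. So it contributes at most $d^{a/2}e^{-\kappa p/4}$ once $D$ is large and $D/d$ is small. Since $r\ge\tau p/(4\Delta)$, the three ranges together give \eqref{eq:goal}.

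\paragraph{The null variance} Under $\PP_0$, the statistics $U_q$ of different orders are uncorrelated, and $\E[\phi_1(u)\phi_1(v)]=\lambda^{-2}(u\cdot v)^k$. As in \eqref{eq:rho}, $\E(u\cdot v)^{kq}\le\mu_{kq}(d+D)^{kq/2}$. By \eqref{eq:ident} and \eqref{eq:slack},
\[
\Var_{\PP_0}(\tr\hM)=\sum_l\nu_l^2\binom n{q_l}^{-1}\frac{\E(u\cdot v)^{kq_l}}{\lambda^{2q_l}\mu_{kq_l}^2}
\lessapprox\sum_l\nu_l^2\Big(\frac{n_{kq_l}}n\Big)^{q_l}\le e^{-\kappa p/2}.
\]
As before, this variance is at most $e^{-\kappa p/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\paragraph{The schedule} Step 1 uses at least $(1+\eps/2)n_D$ samples. Let $c_0$ be the constant in the exponent of Theorem~\ref{thm:upper} for the parameter $\eps/2$. Define
\[
\theta_l=\max\Big\{\exp\Big(-\frac{c_0D}2\Big(\frac54\Big)^l\Big),\ \frac1{100d}\Big\},
\]
and let $L$ be the first index with $\theta_L=1/(100d)$. Then $2^L\le(\log d)^{C}$, while $n\ge d$. So the batches in round $l$ have size at least $2^{-l-6}\eps n$. Steps 2 and 3 use at most $3\eps n/16$ samples in total, and these are available.

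Call a matrix \emph{$\theta$-good} if some nonzero scalar multiple $A$ of it satisfies
\[
\|A-ww^\top\|^2\le d\theta\qquad\text{and}\qquad|w^\top Aw-1|\le1/2 .
\]
By Theorem~\ref{thm:upper} and Markov's inequality, $A_0$ is $\theta_0$-good except with probability $Cd/n+Ce^{-c_0D/2}$.

\paragraph{One round} For a fresh batch $\mathcal B$ we have $\E\hT=w^{\otimes k}$. For any fixed $k$-tensor $H$, Cauchy--Schwarz and hypercontractivity give
\begin{equation}\label{eq:varT}
\Var\langle\hT,H\rangle\le\frac{\|\zeta_k\|_{L^4}^2\,\|\langle\bh_k,H\rangle\|_{L^4}^2}{\lambda^4|\mathcal B|}\le\frac{C\|H\|^2}{|\mathcal B|}.
\end{equation}
Condition on a $\theta_l$-good matrix $A_l$, with $l<L$. The update is homogeneous, so we may rescale $A_l$ to have $w^\top A_lw=1$. Then $\|A_l\|^2\le4(1+\sqrt{d\theta_l})^2\le484\,d\theta_l$.

Recall that $k=2j+1+\iota$, with $j\ge1$. For $b=1,2$ we can write $\hT_b[A_l^{\otimes j}]=w(w^{\otimes\iota})^\top+E_b$, where $E_1,E_2$ are independent and centered. By \eqref{eq:varT} and $n\ge C^{-1}(d/D)^{k/2}$, every linear functional of $E_b$ of unit norm has variance at most
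\[
\sigma^2:=J_l\,\theta_l\,d^{-(1+\iota)/2},\qquad\text{where }J_l=C2^lD^{k/2}\ge1 .
\]
The three terms in
\[
A_{l+1}-ww^\top=(E_1w^{\otimes\iota})w^\top+w(E_2w^{\otimes\iota})^\top+E_1E_2^\top
\]
are uncorrelated. For unit vectors $v,v'$ we have $\E(v^\top E_1E_2^\top v')^2\le\sigma^2\,\E\|E_2^\top v'\|^2\le d^\iota\sigma^4$. Using $d^{-1/2}\le10\,\theta_l^{1/2}$, we conclude that
\begin{align*}
\E\|A_{l+1}-ww^\top\|^2&\le2d\sigma^2+d^{2+\iota}\sigma^4\le21\,d\,J_l^2\theta_l^{3/2},\\
\E(w^\top A_{l+1}w-1)^2&\le2\sigma^2+d^\iota\sigma^4\le21\,J_l^2\theta_l^{3/2}.
\end{align*}
Since $\theta_{l+1}\ge\theta_l^{5/4}$, Markov's inequality shows that $A_{l+1}$ is $\theta_{l+1}$-good except with probability $CJ_l^2\theta_l^{1/4}$. The sum of these probabilities is at most
\[
CD^k\sum_{l\ge0}4^l\exp\Big(-\frac{c_0D}8\Big(\frac54\Big)^l\Big)\le Ce^{-cD}.
\]

\paragraph{The final step} If $A_L$ is $\theta_L$-good, a nonzero multiple $A$ of it satisfies $\|A-ww^\top\|\le1/10$. Its top left singular vector $v$ obeys $9/10\le\|A^\top v\|\le|v\cdot w|+1/10$, so $|v\cdot w|\ge4/5$. By \eqref{eq:varT}, $\hT[v^{\otimes(k-1)}]=(v\cdot w)^{k-1}w+E$ with $\E\|E\|^2\le Cd/n$. The distance from $(v\cdot w)^{k-1}w$ to the line spanned by $\hat w$ is at most $\|E\|$. Hence $1-(\hat w\cdot w)^2\le(5/4)^{2k-2}\|E\|^2$, which exceeds $\delta^2$ with probability at most $Cd/(n\delta^2)$. A union bound gives the stated success probability.

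\paragraph{Runtime} Let $e_q=\binom nqU_q$, viewed as a homogeneous polynomial in $u$. Together, $e_0,\dots,e_p$ have at most $\binom{d+D}D$ coefficients. They are computed in one pass over the data, starting from $e_0=1$ and $e_q=0$ for $q\ge1$. For each sample $i$, we update $e_q\leftarrow e_q+\phi_ie_{q-1}$ for $q=p,\dots,1$. Each $\phi_i$ has at most $d^k$ monomials. The Gaussian integrals that define $M_q$ are evaluated monomial by monomial, at a cost of $d^{O(1)}$ each. The weights $\nu_l$ and Steps 2 and 3 cost $n\,d^{O(k)}$. The total is $n\,d^{O(k)}\binom{d+D}D$. \qed

\end{document}
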